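# A SHORT PROOF OF EFFICIENCY IN SEMIPARAMETRIC MIXTURE REGRESSION OVER SMOOTH CLASSES OF SYMMETRIC UNIMODAL DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** A 2018 paper asserts that the maximum likelihood estimator is efficient in a location-shift regression mixture with known mixing proportions and a symmetric unimodal error. As printed, its hypotheses are contradictory, because the class of error densities must contain all symmetric unimodal step densities. We delete that requirement and give a short proof. We keep the paper's compactness, identifiability, smoothness, curvature and information conditions. We add two that its argument needs but does not state: an integrability condition on the Lipschitz constants, and freedom to move the estimator in a least favourable direction. The proof uses one maximal inequality and one exact identity, involves no second derivatives, and allows any Hölder exponent above 5/6 in place of the Lipschitz conditions. For convex classes whose Lipschitz constant satisfies a fourth-moment condition, the second added assumption holds at every interior parameter. An infinite-dimensional example meets all the conditions. We make no claim about the step-function estimator.

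**Key words and phrases:** Efficient score, least favourable direction, maximum likelihood estimation, mixture model, symmetric density, unimodal density.

## 1 Introduction

Regression mixtures describe populations made of unobserved subgroups. We consider the case in which the subgroups differ by a shift and share an unknown symmetric unimodal error density.

Bordes et al. (2006) and Hunter et al. (2007) studied identifiability and distance-based estimation for symmetric location mixtures. Butucea and Vandekerkhove (2014) obtained an asymptotically normal contrast estimator, and Balabdaoui and Doss (2018) estimated the component density under log-concavity. With covariates, Ma et al. (2018) proved asymptotic normality for kernel-based EM estimators. Attainment of the information bound by maximum likelihood is the main assertion, Theorem 2, of Anonymous (2018), which we call SMR. Its proof is the only one we know for this model.

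That theorem needs a repair. SMR requires the class $\mathcal F$ of error densities to contain every symmetric unimodal step density, hence the uniform density on $[-s,s]$ for every $s>0$. This contradicts its Condition 1 (full support) and its Condition 4 (uniform boundedness), so the printed statement is vacuously true. Step densities are also incompatible with its smoothness Conditions 2 and 11. We therefore drop the requirement on step densities.

Two further assumptions are then needed. SMR's entropy bounds require some integrability of the Lipschitz constants. Its score equations require that the estimator can be perturbed, inside the parameter set, in a least favourable direction. We state both explicitly, and Section 4 shows that the conclusion can fail without the second.

SMR follows the scheme of Huang (1996). It establishes an $n^{-1/3}$ rate and two Donsker properties, expands two score equations to second order, and combines them through information identities. Our proof uses instead that the density of an observation is linear in the error density. The mean of the score is then given by an exact formula in which the nuisance term vanishes by orthogonality. A single maximal inequality controls everything else, and SMR's second-derivative Conditions 12–15 are not needed.

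The ingredients have precedents. The use of linearity in the nuisance parameter comes from van der Vaart (1996; 1998, Section 25.8). Condition F below is a one-sided form of the approximately least favourable submodels of Murphy and van der Vaart (2000). Perturbing a maximizer toward a point near the truth is a device of Wong and Severini (1991) and Shen (1997). A product remainder like ours appears in Magra and van der Vaart (2026), for Bayesian white-noise models. Our contribution is to combine these ideas into a short argument for this model.

Section 2 defines the estimator, Section 3 states the results, Section 4 gives an example, and Section 5 discusses what remains open. All proofs are in the Appendix. The proof of efficiency consists of Sections A.1–A.3.

## 2 The method

We observe independent copies $z_1,\dots,z_n$ of $z=(y,x)\in\mathbb R\times\mathbb R^q$. The mixing proportions $\delta_1(x),\dots,\delta_k(x)$ are known, positive and sum to one. Let $p=q+k$. For $\theta=(\beta,\alpha)\in\mathbb R^p$ and a function $h$ on $\mathbb R$, put

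$$g_{\theta,h}(z)=\sum_{j=1}^k\delta_j(x)\,h(y-\beta^Tx-\alpha_j).$$

Let $\mu$ be the product of Lebesgue measure and the law of $x$. Then

$$h\mapsto g_{\theta,h}\ \text{ is linear},\qquad \int g_{\theta,h}\,d\mu=\int h. \tag{1}$$

Let $\mathcal F$ be a class of densities that are symmetric about zero and unimodal. The parameter is $\eta=(\theta,f)\in H=\Theta\times\mathcal F$, and $z$ has $\mu$-density $g_\eta$. Write $l_\eta=\log g_\eta$ and $\dot l_\eta=\partial l_\eta/\partial\theta$. A subscript $0$ means evaluation at the true value $\eta_0=(\theta_0,f_0)$. The true and empirical distributions are $P$ and $P_n$. The estimator is any measurable maximizer

$$\hat\eta=(\hat\theta_n,\hat f_n)\in\operatorname*{arg\,max}_{\eta\in H}P_nl_\eta .$$

Under Conditions A–C below, the criterion is continuous on a compact set, so the maximum is attained.

Given a seminorm $\|\cdot\|$ on the linear span of $\mathcal F$, let

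$$d(\eta,\eta')=|\theta-\theta'|+\|f-f'\|.$$

SMR uses the $L_2$ norm of a probability measure. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3 Theoretical results

Fix $a\in(5/6,1]$ and let $\bar g=\sup_{\eta\in H}g_\eta$. Call $(m_\eta)_{\eta\in H}$ a *Hölder family* if there is a function $L\ge1$ with $\int L^2\bar g\,d\mu<\infty$ such that, outside one $\mu$-null set,

$$|m_{\eta_0}|\le L,\qquad |m_\eta-m_{\eta'}|\le L\,d(\eta,\eta')^a\quad\text{for all }\eta,\eta'\in H.$$

Define the nuisance scores by $Ah=g_{\theta_0,h}/g_0$, and let $\Lambda$ be the closed linear span in $L_2(P)$ of $\{A(f-f_0):f\in\mathcal F\}$. The efficient score $\tilde l$ is $\dot l_0$ minus its coordinatewise projection on $\Lambda$. The efficient information is $\tilde I=P\tilde l\tilde l^T$. Thus

$$P\{\tilde l\,A(f-f_0)\}=0\quad(f\in\mathcal F),\qquad P\tilde l\,\dot l_0^T=\tilde I. \tag{2}$$

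The proof of Theorem 2 uses only (2). It therefore applies unchanged if $\Lambda$ is enlarged, as in SMR, to include the scores of other perturbations of $f_0$.

**Condition A.** $(H,d)$ is compact, and for every $\epsilon>0$ it is covered by at most $e^{C/\epsilon}$ balls of radius $\epsilon$.

**Condition B.** Every $g_\eta$ is positive, and $g_\eta=g_0$ almost everywhere only if $d(\eta,\eta_0)=0$.

**Condition C.** Outside one null set, $\dot l_\eta$ exists for all $\eta\in H$. The family $l_\eta-l_0$ and the coordinates of $\dot l_\eta$ are Hölder families.

**Condition D.** $P(l_0-l_\eta)\ge c\,d(\eta,\eta_0)^2$ for all $f\in\mathcal F$ and all $\theta\in\Theta$ near $\theta_0$.

**Condition E.** The scores $A(f-f_0)$ lie in $L_2(P)$, and $\tilde I$ is positive definite.

**Condition F.** $\theta_0$ is interior to $\Theta$. For each of the $2p$ signed coordinate vectors $v$ there are functions $h_f$, $f\in\mathcal F$, such that $f+th_f\in\mathcal F$ for all small $t>0$, and

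$$\psi_\eta=v^T\dot l_\eta+g_{\theta,h_f}/g_\eta$$

is a Hölder family with $\psi_0=v^T\tilde l$.

These conditions correspond to those of SMR as follows.

- Condition A follows from its Conditions 3 and 4 and its assumption that $\Theta$ and $\mathcal F$ are closed. Indeed, each $f(u)$ is monotone in $|u|$, and the monotone functions into $[0,1]$ have $L_2(Q)$ entropy at most $C/\epsilon$ for every probability measure $Q$ (van der Vaart and Wellner, 1996, Theorem 2.7.5).
- Condition B is its Condition 1 together with its standing assumption of identifiability.
- Condition C with $a=1$ is its Conditions 2 and 11, with integrability specified. The integrability is automatic if the Lipschitz constant does not depend on $z$.
- Conditions D and E are its Conditions 5 and 6, together with the square-integrability needed to define $\tilde l$.
- Condition F is not among its stated hypotheses. Its proof, however, sets to zero the derivative of the likelihood along $(1+th^*)\hat f_n$, where $h^*$ is a least favourable direction, and treats the resulting scores as a Lipschitz class. This presupposes Condition F with $h_f=-(v^Th^*)f$.

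**Theorem 1.** *Under Conditions A–C, $d(\hat\eta,\eta_0)\to0$ almost surely.*

The next lemma supplies the stochastic bounds for the main theorem.

**Lemma 1.** *Under Condition A, for every Hölder family there are random variables $M_n=O_p(1)$ such that*

$$|(P_n-P)(m_\eta-m_{\eta_0})|\le M_n\,n^{-1/2}\,d(\eta,\eta_0)^{1/3}\quad\text{for all }\eta\in H.$$

**Theorem 2.** *Under Conditions A–F,*

$$n^{1/2}(\hat\theta_n-\theta_0)=\tilde I^{-1}n^{1/2}P_n\tilde l+o_p(1)\to N(0,\tilde I^{-1})\quad\text{in distribution.}$$

Because Condition F is one-sided, it can hold even when $\hat f_n$ lies on the boundary of $\mathcal F$. For convex classes it can be checked at $f_0$ alone. In the next two statements, $L$ is a common function for the families in Condition C.

**Lemma 2.** *Assume Conditions A–C and E, with $\theta_0$ interior and $\mathcal F$ convex. Suppose that $g_{\theta,f'}\le R\,g_{\theta,f}$ for all $\theta,f,f'$, where $\int R^2L^2\bar g\,d\mu<\infty$. Suppose also that for each $v$ there are $f_v\in\mathcal F$ and $\epsilon>0$ with*

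$$v^T(\tilde l-\dot l_0)=A(f_v-f_0)/\epsilon .$$

*Then Condition F holds.*

In the Lipschitz setting of SMR, the least favourable direction then need not be assumed to exist. Call $f_0$ *relatively interior* if, for each $f\in\mathcal F$, we have $f_0-\epsilon(f-f_0)\in\mathcal F$ for some $\epsilon>0$.

**Corollary 1.** *Assume Conditions A–E with $a=1$ and $\int L^4\bar g\,d\mu<\infty$. If $\mathcal F$ is convex, $\theta_0$ is interior and $f_0$ is relatively interior, then $\Lambda$ is finite-dimensional and the conclusion of Theorem 2 holds.*

Under these assumptions the Lipschitz conditions thus make the model parametric. This is why we allow $a<1$.

## 4 An example

Let $f_0$ be the standard logistic density. Let $W$ be the space of even functions with

$$|\varphi|_W=\max_{0\le r\le9}\|\varphi^{(r)}\|_\infty<\infty,$$

the ninth derivative being a weak one. Let $\Theta$ be the closed ball of radius $\rho$ about $\theta_0$, and put

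$$\mathcal F=\Big\{(1+\varphi)f_0:\ |\varphi|_W\le\rho,\ \int\varphi f_0=0\Big\},\qquad \|\varphi f_0\|^2=\int\varphi^2f_0 .$$

This class is convex and infinite-dimensional. It is centred at the truth, and serves to show that the conditions can be met.

**Proposition 1.** *Suppose that $x$ is bounded, that the $k(q+1)$ random variables $\delta_j(x)$ and $\delta_j(x)x_r$ are linearly independent, and that*

$$\kappa=\exp\Big(\max_{i,j}|\alpha_{0i}-\alpha_{0j}|\Big)\,E\Big\{1-\sum_j\delta_j(x)^2\Big\}<\frac12 .$$

*Then, for small $\rho$, the members of $\mathcal F$ are symmetric unimodal densities and Conditions A–F hold with $a=16/19$. Moreover, $\tilde l$ is orthogonal to the scores of all symmetric perturbations of $f_0$.*

The estimator therefore attains the information bound of the full symmetric model at $\eta_0$. The assumptions hold, for instance, when $k=2$, $x$ is uniform on $[-1,1]$, and $\delta_1(x)=1/(1+e^{-\zeta x})$ with $\zeta$ large.

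The same setting shows that Condition F cannot simply be deleted, even when $\theta_0$ is interior. Take $k=2$ and $\alpha_{01}<\alpha_{02}$. By Section A.6, there is a $\chi\in W$ with $\int\chi f_0=0$ and $b=P\{\dot l_0A(\chi f_0)\}\ne0$. Replace $\mathcal F$ by $\{(1+t\chi)f_0:0\le t\le\epsilon\}$. Conditions A–E still hold, now with $a=1$ and constant $L$.

This is a smooth parametric model with the true value $t=0$ on the boundary. The limit of the estimator is therefore the projection, in the information metric, of a centred normal vector $(Z_\theta,Z_t)$ on the half-space $t\ge0$ (Chernoff, 1954; Self and Liang, 1987). Its $\theta$-component is

$$Z_\theta+(P\dot l_0\dot l_0^T)^{-1}b\,\min(Z_t,0),$$

which has nonzero mean.

## 5 Discussion

Theorem 2 gives the conclusion of SMR's efficiency theorem, for any number of components, under the repaired hypotheses. It does not cover the isotonic step-function estimator used in SMR's simulations, which also falls outside SMR's own smoothness conditions. We do not know whether a bounded version of that estimator is efficient, and we do not address SMR's cube-root limit for $\hat f_n$. It would also be useful to lower the exponent $5/6$, and to remove the restriction on $\kappa$ in Proposition 1.

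## A Appendix

### A.1 Proof of Theorem 1

The argument is that of Wald (1949). Let $m_\eta=l_\eta-l_0$, and take a finite $\epsilon$-net $N$ of $H$. Then

$$\sup_{\eta\in H}|(P_n-P)m_\eta|\le\max_{\eta\in N}|(P_n-P)m_\eta|+\epsilon^a(P_n+P)L .$$

Since $\epsilon$ is arbitrary, the strong law shows that the left side tends to zero almost surely. As $P_nm_{\hat\eta}\ge0$, we get $\liminf Pm_{\hat\eta}\ge0$. The function $\eta\mapsto Pm_\eta$ is continuous on the compact set $H$. By Jensen's inequality and Condition B, it is negative unless $d(\eta,\eta_0)=0$. Hence $d(\hat\eta,\eta_0)\to0$. ∎

### A.2 Proof of Lemma 1

We use the bracketing maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.14.2). For a class $\mathcal M$ of measurable functions with envelope $G$,

$$E^*\sup_{m\in\mathcal M}n^{1/2}|(P_n-P)m|\le C\int_0^{(PG^2)^{1/2}}\{1+\log N_{[\,]}(u,\mathcal M,L_2(P))\}^{1/2}\,du .$$

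Apply it to $\mathcal M=\{m_\eta-m_{\eta_0}:d(\eta,\eta_0)\le r\}$, which has envelope $Lr^a$. A ball of radius $\epsilon$ about $\eta'$ gives the bracket $m_{\eta'}-m_{\eta_0}\pm L\epsilon^a$, so $\log N_{[\,]}(u)\le Cu^{-1/a}$. The supremum $S_n(r)$ on the left therefore satisfies $ES_n(r)\le Cr^{a-1/2}$ for $r\le\operatorname{diam}H$.

With $r_j=2^{-j}\operatorname{diam}H$, the required inequality holds for

$$M_n=\sum_{j\ge0}r_{j+1}^{-1/3}S_n(r_j).$$

Finally, $EM_n\le C\sum_jr_j^{a-5/6}<\infty$, uniformly in $n$. ∎

### A.3 Proof of Theorem 2

Write $\hat d=d(\hat\eta,\eta_0)$. Choose an open ball about $\theta_0$, contained in $\Theta$, on which Condition D applies. By Theorem 1 we may assume that $\hat\theta_n$ lies in it.

*Step 1: a crude rate.* Condition D, the definition of $\hat\eta$ and Lemma 1 give

$$c\,\hat d^{\,2}\le P(l_0-l_{\hat\eta})\le(P_n-P)(l_{\hat\eta}-l_0)\le M_nn^{-1/2}\hat d^{\,1/3}.$$

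Thus $\hat d^{\,5/3}=O_p(n^{-1/2})$. Since $2a>5/3$,

$$\hat d^{\,2a}=o_p(n^{-1/2}). \tag{3}$$

*Step 2: the mean of the score.* Fix $v$, take $\psi_\eta$ from Condition F, and let $L$ serve for all the families involved. Let $\theta$ lie in the ball.

Since $|\dot l_\eta g_\eta|\le CL\bar g$, we may differentiate $\int g_\eta\,d\mu=1$ under the integral sign to get $\int\dot l_\eta g_\eta\,d\mu=0$. Also $\int h_f=0$, because $f$ and $f+th_f$ are both densities. By (1), $\int\psi_\eta g_\eta\,d\mu=0$, and in particular $P\psi_0=0$. Hence $-P\psi_\eta=\int\psi_\eta(g_\eta-g_0)\,d\mu$, and linearity gives the exact identity

$$-P\psi_\eta=\int(\psi_\eta-\psi_0)(g_\eta-g_0)\,d\mu+P\{\psi_0A(f-f_0)\}+\int\psi_0\,(g_{\theta,f}-g_{\theta_0,f})\,d\mu .$$

Because $|g_\eta-g_0|\le\bar g\,|l_\eta-l_0|$, the first term is at most $d(\eta,\eta_0)^{2a}\int L^2\bar g\,d\mu$ in absolute value. The second term is zero by (2). With $\eta_s=(\theta_0+s(\theta-\theta_0),f)$, the third term equals

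$$\Big(\int_0^1\!\!\int\psi_0\,\dot l_{\eta_s}^T\,g_{\eta_s}\,d\mu\,ds\Big)(\theta-\theta_0).$$

The integrand is bounded by $CL^2\bar g$ and tends to $\psi_0\dot l_0^Tg_0$ as $\eta\to\eta_0$. By dominated convergence and (2), the double integral tends to $v^T\tilde I$. Therefore, as $\eta\to\eta_0$,

$$P\psi_\eta=-v^T\tilde I(\theta-\theta_0)+o(|\theta-\theta_0|)+O\{d(\eta,\eta_0)^{2a}\}. \tag{4}$$

*Step 3: two inequalities.* For small $t>0$, the point $(\hat\theta_n+tv,\hat f_n+th_{\hat f_n})$ belongs to $H$. Along this path, the right derivative of the average log-likelihood at $t=0$ is $P_n\psi_{\hat\eta}$. It cannot be positive. Using Lemma 1, (3) and (4), we obtain

$$\begin{aligned}0\ge P_n\psi_{\hat\eta}&=P_n\psi_0+(P_n-P)(\psi_{\hat\eta}-\psi_0)+P\psi_{\hat\eta}\\&=v^T\{P_n\tilde l-\tilde I(\hat\theta_n-\theta_0)\}+o_p(n^{-1/2}+|\hat\theta_n-\theta_0|).\end{aligned}$$

This holds for both signs of every coordinate vector, so

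$$\tilde I(\hat\theta_n-\theta_0)=P_n\tilde l+o_p(n^{-1/2}+|\hat\theta_n-\theta_0|).$$

Since $\tilde I$ is invertible and $P_n\tilde l=O_p(n^{-1/2})$, we have $\hat\theta_n-\theta_0=O_p(n^{-1/2})$. The remainder is thus $o_p(n^{-1/2})$, and the central limit theorem completes the proof. ∎

### A.4 Proof of Lemma 2

Take $h_f=(f_v-f)/\epsilon$. By convexity, $f+th_f\in\mathcal F$ for $0\le t\le\epsilon$. By (1),

$$\psi_\eta=v^T\dot l_\eta+\epsilon^{-1}\{\exp(l_{\theta,f_v}-l_{\theta,f})-1\},$$

which equals $v^T\tilde l$ at $\eta_0$. The exponent is at most $\log R$, and the exponential function is $R$-Lipschitz on $(-\infty,\log R]$. Hence $\psi_\eta$ is a Hölder family, with function $CRL$. ∎

### A.5 Proof of Corollary 1

Differentiating the Lipschitz bound for $l$ along the segment from $f$ to $f'$ gives

$$|g_{\theta,f'}/g_{\theta,f}-1|\le L\|f'-f\|. \tag{5}$$

So the first requirement of Lemma 2 holds with $R=CL$.

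Let $V$ be the linear span of $\mathcal F-f_0$. By convexity and relative interiority, every element of $V$ has the form $(f-f_0)/\epsilon$ with $f\in\mathcal F$ and $\epsilon>0$. The score $s=A(f-f_0)$ satisfies $s\ge-1$ and $Ps=0$. Apply Condition D at $(\theta_0,(f_0+f)/2)$, and use $\log(1+u)\ge u-u^2$ for $u\ge-1/2$. This yields $c\|f-f_0\|^2\le Ps^2$. Together with (5) and homogeneity, it shows that outside one null set

$$s(z)^2\le c^{-1}L(z)^2\,Ps^2\quad\text{for all }s\in AV.$$

We now use an argument of Grothendieck (1954). Let $s_1,\dots,s_m\in AV$ be orthonormal. For fixed $z$, the choice $s=\sum_is_i(z)s_i$ gives $\sum_is_i(z)^2\le L(z)^2/c$. Integrating, $m\le PL^2/c$.

Thus $AV$ is finite-dimensional, hence closed, hence equal to $\Lambda$. It therefore contains $v^T(\tilde l-\dot l_0)$, which is the second requirement of Lemma 2. Theorem 2 now applies. ∎

### A.6 Proof of Proposition 1

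We use three facts: $f_0(u)\asymp e^{-|u|}$; $(\log f_0)'(u)=-\tanh(u/2)$; and all higher derivatives of $\log f_0$ are bounded.

*Shape.* For $f=(1+\varphi)f_0$ and $u>0$,

$$f'/f_0=\varphi'-(1+\varphi)\tanh(u/2),\qquad|\varphi'(u)|\le\rho\min(u,1).$$

So $f$ is positive and unimodal when $\rho\le1/4$. All likelihood ratios in the model are bounded by a constant, and $\bar g\le Ce^{-|y|}$.

*Condition A.* Compactness follows from the Arzelà–Ascoli theorem and dominated convergence. On $[j,j+1]$, the bounded Lipschitz functions $\varphi$ can be approximated uniformly within $\epsilon e^{|j|/4}$ by a set of log-cardinality at most $C\epsilon^{-1}e^{-|j|/4}$. Combining these sets over $j\in\mathbb Z$ gives error $C\epsilon$ in $L_2(f_0)$ and entropy $C/\epsilon$.

*Condition C.* Both $l_\eta$ and $\dot l_\eta$ have uniformly bounded $\theta$-derivatives. They are also uniformly Lipschitz in the values of $\varphi$ and $\varphi'$ at the $k$ residuals, which lie within a bounded distance of $y$.

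Let $\Delta$ be the difference of two admissible functions $\varphi$. Taylor approximation by a polynomial of degree eight on $[u,u+s]$, and equivalence of norms on such polynomials, give

$$|\Delta(u)|+|\Delta'(u)|\le C\{s^{-3/2}\|\Delta\|_{L_2[u,u+1]}+s^8\},\qquad0<s\le1.$$

Choosing $s^{19/2}=\|\Delta\|_{L_2[u,u+1]}$ bounds the right side by $C(e^{|u|/2}\|\Delta f_0\|)^{16/19}$. So Condition C holds with $a=16/19$ and $L=Ce^{a|y|/2}$.

*The least favourable direction.* Put $e_j=y-\beta_0^Tx-\alpha_{0j}$ and $\gamma_j=\delta_jf_0(e_j)/g_0$. On the even functions in $L_2(f_0)$, define

$$B\varphi=A(\varphi f_0)=\sum_j\gamma_j\varphi(e_j).$$

Its adjoint is

$$B^*s(u)=\tfrac12\sum_\pm\sum_jE\{\delta_j(x)\,s(\beta_0^Tx+\alpha_{0j}\pm u,x)\}.$$

Let $T=B^*B$ and $w_{ij}(u)=E\{\delta_j(x)\gamma_i(\beta_0^Tx+\alpha_{0j}+u,x)\}$. The $w_{ij}$ are nonnegative, sum to one, and have bounded derivatives of every order. Therefore

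$$(1-T)\varphi(u)=\tfrac12\sum_\pm\sum_{i\ne j}w_{ij}(\pm u)\{\varphi(u)-\varphi(\pm u+\alpha_{0j}-\alpha_{0i})\}.$$

Since $\gamma_i\le\delta_i\exp(\max_{r,j}|\alpha_{0r}-\alpha_{0j}|)$, we have $\sum_{i\ne j}w_{ij}\le\kappa$. So $1-T$ has norm at most $2\kappa<1$ on $L_\infty$. By self-adjointness the same bound holds on $L_1(f_0)$, and by Riesz–Thorin interpolation on $L_2(f_0)$. Hence

$$P(B\varphi)^2\ge(1-2\kappa)\int\varphi^2f_0. \tag{6}$$

By Leibniz's rule, $1-T$ is also a strict contraction on $W$ for the equivalent norm $\sum_{r\le9}\lambda^r\|\varphi^{(r)}\|_\infty$, provided $\lambda$ is small. The coordinates of $B^*\dot l_0$ lie in $W$, and therefore so do those of

$$\varphi^*=\sum_{m\ge0}(1-T)^mB^*\dot l_0 .$$

This function solves $T\varphi^*=B^*\dot l_0$. Thus $\dot l_0-B\varphi^*$ is orthogonal to the whole range of $B$, and $\int\varphi^*f_0=P\dot l_0=0$. For small $\epsilon$, the density $f_v=(1-\epsilon v^T\varphi^*)f_0$ belongs to $\mathcal F$. It follows that $\tilde l=\dot l_0-B\varphi^*$, and that the $f_v$ are as required in Lemma 2.

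*Conditions E and F.* The nuisance scores are bounded. Suppose that $\tau^T\tilde l=0$ for some $\tau=(\tau_\beta,\tau_1,\dots,\tau_k)$. Then, for almost every $(u,x)$,

$$\sum_j\delta_j(x)\{(\tau_\beta^Tx+\tau_j)f_0'+\tau^T\varphi^*f_0\}(u-\alpha_{0j})=0 .$$

Linear independence gives $\tau_\beta=0$ and $\tau_jf_0'+\tau^T\varphi^*f_0=0$. The first summand is odd and the second is even, so $\tau_j=0$. This proves Condition E. Lemma 2, with constant $R$, then gives Condition F.

*Conditions B and D.* With $\tau=\theta-\theta_0$, we have, uniformly in $z$,

$$g_\eta/g_0-1=\tau^T\dot l_0+B\varphi+O(\rho|\tau|).$$

By orthogonality and (6),

$$P(\tau^T\dot l_0+B\varphi)^2\ge\tau^T\tilde I\tau+(1-2\kappa)\int(\varphi+\tau^T\varphi^*)^2f_0\ge c\,d(\eta,\eta_0)^2,$$

where $c$ does not depend on $\rho$. For small $\rho$, therefore, $P(g_\eta/g_0-1)^2\ge c\,d(\eta,\eta_0)^2$ throughout $H$. Since the likelihood ratios are bounded, $P(l_0-l_\eta)\ge cP(g_\eta/g_0-1)^2$. Both conditions follow. ∎

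Finally, we construct the function $\chi$ used in Section 4. Let $k=2$ and $\alpha_{01}<\alpha_{02}$. The $\alpha_1$-coordinate of $\dot l_0$ is $\gamma_1\tanh(e_1/2)$. As $u\to\infty$, its image under $B^*$ tends to

$$\tfrac12E(\pi_+-\pi_-)<0,\qquad\text{where }\ \pi_\pm=\frac{\delta_1e^{\pm\alpha_{01}}}{\sum_j\delta_je^{\pm\alpha_{0j}}}.$$

So the $\alpha_1$-coordinate $\chi$ of $\varphi^*$ is nonzero. The corresponding coordinate of $b$ equals $P(B\chi)^2$, which is positive by (6).
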